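\documentclass[twoside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\SS{{\mathbb S}}
\def\TT{{\mathbb T}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\e{{\bf e}}
\def\B{{\mathcal B}}
\def\D{{\mathcal D}}
\def\N{{\mathcal N}}
\def\Q{{\mathcal Q}}
\def\T{{\mathcal T}}

\title{Localization and Remez inequalities for zonal function networks with ReLU-like activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
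\maketitle

\begin{abstract}
We ask how small a network $\x\mapsto\sum_{k=1}^M a_k|\x\cdot\x_k|$ of uniform norm $1$ on the sphere $\SS^q$ can be outside a fixed pair of antipodal caps. The centers and coefficients are unrestricted. Up to logarithmic factors, the answer is $M^{-2}$ for $q=2$, $M^{-5/4}$ for $q=3$, and $M^{-1}$ for $q=4$. For every $q\ge5$, the exact order is $M^{-1}$. This follows from a Remez inequality, valid for all non-polynomial activation functions $|t|^{2\gamma+1}$, $\gamma>-1/2$: the norm of a network is at most a power of $M$ times its supremum on any fixed open set that meets every equator. We determine the best exponent for tubes around great subspheres of every dimension. No such inequality holds for a set whose closure misses an equator.
\end{abstract}

\section{Introduction}

A zonal function (ZF) network on the unit sphere $\SS^q\subset\RR^{q+1}$ is a linear combination of neurons $\x\mapsto\phi(\x\cdot\x_k)$. For $\phi(t)=|t|$, these are essentially the shallow ReLU networks on $\RR^q$, written in homogeneous coordinates. Mhaskar \cite{sphrelu} gave a constructive approximation theory for a family of activation functions that includes $\phi_\gamma(t)=|t|^{2\gamma+1}$.

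A central observation in \cite{sphrelu} is that the kernels attached to $\phi_\gamma$ concentrate along the equator of their center, rather than at the center. This is illustrated in \cite[Figure~1]{sphrelu} by a target function that is supported on two antipodal caps and vanishes on the band between them. The equator of every neuron meets this band. It is natural to wonder whether the neurons can cancel each other there, or whether every network must leak a definite fraction of its size into the band.

Other tools of approximation leak very little. The polynomial $(\x\cdot\e)^{2n}$ is exponentially small outside caps around $\pm\e$, and there are positive definite zonal functions that vanish outside a cap. For $\phi_\gamma$, on the other hand, compactness does not even show that the leakage is bounded below for a fixed number of neurons, since the centers may coalesce while the coefficients blow up.

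The purpose of this paper is to determine the least possible leakage. Equivalently, we study the best constant $R_M(E)$ in the Remez inequality
$$
\max_{\x\in\SS^q}|G(\x)|\le R_M(E)\sup_{\x\in E}|G(\x)|
$$
for networks $G$ with $M$ neurons. The results have the following features.
\begin{enumerate}
\item Only the number of neurons enters. We assume no separation of the centers and no bound on the coefficients.
\item There is a geometric dichotomy. If $E$ is open and meets every equator, then $R_M(E)\le cM^{2\gamma+2}$. If the closure of $E$ misses one equator, then $R_M(E)=\infty$ as soon as $M\ge2\gamma+4$.
\item For a tube around a great subsphere of dimension $\kappa$, the best exponent is
$$
\max\left(1,\ \frac12+\frac{4\gamma+3}{2\kappa}\right),
$$
whatever the width of the tube and the value of $q$. For $\kappa>4\gamma+3$, our bounds match up to constants. Otherwise, they match up to a power of $\log M$, which we do not determine.
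\end{enumerate}

Section~\ref{relsect} describes related work and the sources of the ideas that we use. We fix the notation in Section~\ref{prelimsect} and state the results in Section~\ref{mainsect}. Section~\ref{prepsect} contains some facts about finite sets and ridge representations on a Euclidean space, and Section~\ref{pfsect} contains the proofs of the theorems. An approximation of the constant function, needed for the lower bounds, is constructed in the Appendix.

\section{Relation to other work}\label{relsect}

\begin{enumerate}
\item Chui, Li, and Mhaskar \cite{clm} showed that networks with one hidden layer of Heaviside units cannot provide localized approximation in two or more variables. It is also known that a shallow ReLU network in two or more variables cannot have compact support unless it is zero; see \cite{wojt}, where bump functions of infinite width are studied. Our results make this obstruction quantitative. We are not aware of an earlier estimate of $R_M(E)$.

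\item The classical Remez inequality for polynomials and the Tur\'an--Nazarov inequality for exponential sums \cite{nazarov} hold for all sets of positive measure, with constants exponential in the number of terms. Here, the set has to satisfy a geometric condition, but the constant grows only polynomially.

\item Coefficient estimates and Bernstein and Marcinkiewicz--Zygmund inequalities for ReLU$^k$ networks are obtained in \cite{lmx,lmsx,ylmx}. These depend on the geometry of the centers, in particular on their separation. The closest separation free estimate known to us is \cite[Lemma~3.1]{dwyz}: for probability measures on $\RR^d$ with $k$ atoms, the Wasserstein distance is at most $k^2\sqrt d$ times the largest such distance between their projections on a line. There, all directions are available and the projections are one dimensional. We have only a restricted set of directions, and obtain smaller exponents from projections of higher dimension.

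\item The number $1/2+3/(2\kappa)$ is the optimal exponent for approximating zonoids in $\RR^{\kappa+1}$ by zonotopes \cite{bl,blm,matousek,siegel}. Our lower bound for $R_M(E)$ combines the sampling method of Bourgain and Lindenstrauss \cite{bl}, as adapted to $\phi_\gamma$ in \cite{dimind}, with the familiar device of localizing a radial function by finite differences. The optimality results for zonoids concern a fixed target and an error measured on the whole sphere. They do not bound $R_M(E)$ from above.

\item In local coordinates, knowing a network on $E$ resembles knowing limited angle tomographic data of the measure formed by its coefficients. Such data determine stably only the singularities in certain directions \cite{quinto}. Ayoush and Wojciechowski \cite{aw} showed that a measure whose wave front set avoids a $\kappa$-dimensional subspace at each point has dimension at least $\kappa$. Our upper bound rests on a related quantitative principle for measures with $M$ atoms.

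\item We use several standard tools: the Radon domain representation of networks (e.g., \cite{owss}), almost diagonal estimates in the style of \cite{fj}, and the fact that Whitney's extension from $M$ points involves only $O(M)$ essential cubes (cf. \cite{ck,fk}). We prove the versions that we need.
\end{enumerate}

\section{Preliminaries}\label{prelimsect}

In Section~\ref{netsect}, we define the objects that occur in the main results. Section~\ref{cubesect} contains notation needed only in the proofs.

\subsection{Networks and Remez constants}\label{netsect}

Throughout, $q\ge2$, $M\ge2$, and $\lambda=2\gamma+1$ is a positive number that is not an even integer. Let $\N_M$ be the class of all networks
\begin{equation}\label{netdef}
G(\x)=\sum_{k=1}^M a_k|\x\cdot\x_k|^\lambda,\qquad a_k\in\RR,\ \x_k\in\SS^q.
\end{equation}
The same formula extends $G$ to $\RR^{q+1}$. By homogeneity, allowing $\x_k\in\RR^{q+1}$ gives the same class. For a nonempty set $E\subseteq\SS^q$, we write $\|G\|_E=\sup_{\x\in E}|G(\x)|$, and $\|G\|_\infty=\|G\|_{\SS^q}$. The \textbf{Remez constant} of $E$ is
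$$
R_M(E)=\sup\left\{\|G\|_\infty/\|G\|_E : G\in\N_M,\ G\ne0\right\}\in[1,\infty].
$$
Since the networks are even, we always assume that $E=-E$. A great subsphere of dimension $j$ is the intersection of $\SS^q$ with a linear subspace of dimension $j+1$. An \textbf{equator} is a great subsphere of dimension $q-1$.

\begin{definition}\label{transdef}
Let $1\le\kappa\le q-1$ be an integer. An open set $E\subseteq\SS^q$ is called \textbf{$\kappa$-transversal} if for every $\y\in\SS^q$ there is a linear subspace $W\subseteq\y^\perp$ of dimension $\kappa$ such that $W\cap\SS^q\subseteq E$.
\end{definition}

Thus, an open set is $1$-transversal if and only if it meets every equator. For $0<\vartheta<\pi/2$, the \textbf{tube} $\TT_\kappa(\vartheta)$ consists of the points at geodesic distance less than $\vartheta$ from a fixed great subsphere of dimension $\kappa$. It is $\kappa$-transversal, because a subspace of dimension $\kappa+1$ meets $\y^\perp$ in dimension at least $\kappa$. The tube $\TT_{q-1}(\vartheta)$ is the complement of two antipodal caps. We write
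\begin{equation}\label{betadef}
\beta_\kappa=\frac12+\frac{2\lambda+1}{2\kappa},\qquad
\Lambda_\kappa(M)=\begin{cases}M^{\beta_\kappa},&\text{if }\kappa<2\lambda+1,\\ M\log M,&\text{if }\kappa=2\lambda+1,\\ M,&\text{if }\kappa>2\lambda+1.\end{cases}
\end{equation}
The three cases correspond to $\beta_\kappa>1$, $\beta_\kappa=1$, and $\beta_\kappa<1$.

\medskip
\noindent\textbf{Constant convention:}
The letters $c,c_1,\ldots$ stand for positive constants that may change from one occurrence to the next. They may depend on $q$, $\kappa$, $\lambda$, $E$, and on auxiliary quantities fixed in terms of these, but never on $M$ or on the network. We write $A\sim B$ if $A\le cB$ and $B\le cA$.

\subsection{Cubes and test functions}\label{cubesect}

The Fourier transform is $\hat U(\xi)=\int U(v)e^{-i\xi\cdot v}dv$. Away from the origin, the distributional Fourier transform of $t\mapsto|t|^\lambda$ on $\RR$ is
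\begin{equation}\label{ftpower}
C_\lambda|\tau|^{-\lambda-1},\qquad C_\lambda=-2\Gamma(\lambda+1)\sin(\pi\lambda/2)\ne0.
\end{equation}
We fix an even $C^\infty$ function $h:\RR\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. We also fix the integers
$$
N=\lceil\lambda\rceil+2q+2,\qquad K=N+\lceil\lambda\rceil+q+1,\qquad S=K+q+1.
$$
Let $\B$ be the set of all $\varphi\in C^\infty(\RR^q)$ supported on $[-1,1]^q$ with $|\partial^\alpha\varphi|\le1$ for $|\alpha|\le S$.

By a \textbf{cube} we mean a set $P=z_P+[-\ell_P,\ell_P]^q$ with size $\ell_P\in\{1,1/2,1/4,\ldots\}$ and center $z_P\in\ell_P\ZZ^q$. For any function $\varphi$, let $\varphi_P(v)=\varphi((v-z_P)/\ell_P)$. We fix a nonnegative $\theta\in C^\infty(\RR^q)$, supported on $[-1,1]^q$, whose integer translates add up to $1$. For a finitely supported signed measure $\mu$ on $\RR^q$, which will be clear from the context, we put
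\begin{equation}\label{xdef}
X_P=\ell_P^\lambda\sup_{\varphi\in\B}\left|\int\varphi_Pd\mu\right|.
\end{equation}
For cubes $P,Q$ and $t>0$, let
$$
w_t(Q,P)=\left(\frac{\ell_P}{\ell_Q+|z_P-z_Q|}\right)^t\quad\text{if }\ell_P\le\ell_Q,\qquad w_t(Q,P)=0\quad\text{otherwise}.
$$
These weights are nonincreasing in $t$, and $w_t(Q,Q)=1$. Finally, let $m=\lceil\lambda\rceil-1$. We write $\|\psi\|_{C^\lambda}\le A$ if the derivatives of $\psi$ of order at most $m$ are bounded by $A$, and those of order $m$ satisfy a H\"older condition with exponent $\lambda-m\in(0,1]$ and constant $A$.

\section{Main results}\label{mainsect}

Our main theorem is the following Remez inequality.

\begin{theorem}\label{uppertheo}
Let $1\le\kappa\le q-1$, and let $E$ be $\kappa$-transversal. Then
\begin{equation}\label{remez}
\|G\|_\infty\le c\Lambda_\kappa(M)\|G\|_E,\qquad G\in\N_M.
\end{equation}
In particular, $R_M(E)\le cM^{\lambda+1}$ for every open set $E$ that meets every equator.
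\end{theorem}

The next theorem shows that the exponents cannot be lowered, and that a geometric condition is needed.

\begin{theorem}\label{lowertheo}
{\rm (a)} Let $1\le\kappa\le q-1$. If the closure of $E$ misses a great subsphere of dimension $q-\kappa-1$, then
$$
R_M(E)\ge c\max\left\{M,\ \frac{M^{\beta_\kappa}}{(\log M)^{\beta_\kappa+\lambda+1}}\right\}.
$$
{\rm (b)} If the closure of $E$ misses an equator, then $R_M(E)=\infty$ for all $M\ge\lambda+3$.
\end{theorem}

The closure of $\TT_\kappa(\vartheta)$ misses the great subsphere orthogonal to the one defining it. Hence, both theorems apply to tubes. On $\SS^2$, they apply much more generally.

\begin{cor}\label{tubecor}
{\rm (a)} For $1\le\kappa\le q-1$ and $0<\vartheta<\pi/2$,
$$
\lim_{M\to\infty}\frac{\log R_M(\TT_\kappa(\vartheta))}{\log M}=\max(1,\beta_\kappa).
$$
If $\kappa>2\lambda+1$, then $R_M(\TT_\kappa(\vartheta))\sim M$.\\
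{\rm (b)} If $E\subset\SS^2$ is open, is not dense, and meets every great circle, then $R_M(E)=M^{\lambda+1+o(1)}$.
\end{cor}

\begin{rem}\label{relurem}
{\rm For $\phi(t)=|t|$ and the complement $E$ of two antipodal caps, we obtain the following bounds for $R_M(E)$, up to constant factors.
$$
\begin{array}{c|cccc}
 &q=2&q=3&q=4&q\ge5\\ \hline
\text{upper bound}&M^2&M^{5/4}&M\log M&M\\
\text{lower bound}&M^2(\log M)^{-4}&M^{5/4}(\log M)^{-13/4}&M&M
\end{array}
$$
The same bounds hold for the best constant $R$ in
$$
\max_{|x|\le1}|f(x)|\le R\sup_{|x|\ge1}\frac{|f(x)|}{|x|},\qquad f(x)=\sum_{k=1}^Ma_k(u_k\cdot x+b_k)_+,\quad x\in\RR^q.
$$
Indeed, $f(x)=u\cdot x+G(x,1)$ with $G\in\N_{M+1}$, and comparing $f(x)$ with $f(-x)$ at infinity shows that $|u|$ is at most the supremum on the right. The set $|x|>1$ corresponds to $\TT_{q-1}(\pi/4)$. For the lower bounds, use $|t|=t_++(-t)_+$. \qed}
\end{rem}

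\begin{rem}
{\rm Suppose that a continuous function $f$ vanishes on a $\kappa$-transversal set $E$, as does the function in \cite[Figure~1]{sphrelu} with $\kappa=1$. If $G\in\N_M$ and $\|f-G\|_\infty\le\|f\|_\infty/2$, then \eqref{remez} gives $\|f-G\|_E\ge c\|f\|_\infty/\Lambda_\kappa(M)$, with $c$ independent of $f$. Thus, the error cannot decay faster than this even where the target is identically zero, and even if we ask for almost no accuracy elsewhere. \qed}
\end{rem}

\begin{rem}
{\rm The number $R_M(\TT_\kappa(\vartheta))$ is the same for all $q\ge\kappa+1$. Any point lies in a great subsphere of dimension $\kappa+1$ that contains the subsphere defining the tube, and a network restricts to a network on it. Conversely, a network on this subsphere extends by composition with the orthogonal projection, with no change in either norm. So, for tubes, our constants are independent of $q$. \qed}
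\end{rem}

\section{Technical preparation}\label{prepsect}

In this section, we collect some facts on $\RR^q$ that do not involve the set $E$. We begin with the weights.

\begin{lemma}\label{wtlemma}
For all cubes $Q,P'$,
$$
\sum_Pw_{q+1}(Q,P)\le c,\qquad \sum_Pw_{q+1}(P,P')\le c,\qquad \sum_Pw_N(Q,P)w_{N+q+1}(P,P')\le cw_N(Q,P').
$$
\end{lemma}

\begin{Proof}
The cubes $P$ of size $\ell\le\ell_Q$ contribute at most $c\ell/\ell_Q$ to the first sum. Those of size $\ell\ge\ell_{P'}$ contribute at most $c(\ell_{P'}/\ell)^{q+1}$ to the second. If $\ell_P\le\ell_Q$, then
$$
(\ell_Q+|z_P-z_Q|)(1+|z_{P'}-z_P|/\ell_P)\ge\ell_Q+|z_{P'}-z_Q|.
$$
Hence $w_N(Q,P)w_N(P,P')\le w_N(Q,P')$, and the third estimate follows from the second.
\end{Proof}

For a finite nonempty set $Y\subset\RR^q$, we choose nested sets $Y_j\subseteq Y_{j+1}$, $j\in\ZZ$, such that $Y_j$ is a maximal subset of $Y$ with mutual distances at least $2^{-j}$. To do so, start with a singleton for all sufficiently negative $j$ and enlarge it successively. Every point of $Y$ is at distance less than $2^{-j}$ from $Y_j$.

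\begin{lemma}\label{branchlemma}
Let $0<t\le1\le A$, and let $Y\subset\RR^q$ be finite. There are at most $c(A,t)|Y|$ cubes $P$ for which $Y$ has two points $y,y'$, both within $A\ell_P$ of $z_P$, with $|y-y'|\ge t\ell_P$.
\end{lemma}

\begin{Proof}
For $u\in Y$, let $j(u)=\inf\{j:u\in Y_j\}$. Given such a cube, choose $j$ with $t\ell_P/4<2^{-j}\le t\ell_P/2$, and points $u,u'\in Y_j$ at distance less than $2^{-j}$ from $y,y'$, respectively. Then $u\ne u'$, and we may assume that $j(u)\ge j(u')$. Both points belong to $Y_{j(u)}$, so that
$$
t\ell_P/4<2^{-j(u)}\le|u-u'|\le(2A+1)\ell_P,\qquad |u-z_P|\le(A+1)\ell_P.
$$
For each $u\in Y$, at most $c(A,t)$ cubes satisfy these inequalities.
\end{Proof}

The next lemma reduces a H\"older test function to $cM$ smooth ones, regardless of how many scales are present in the support of the measure.

\begin{lemma}\label{whitneylemma}
Let $\mu$ be supported on a set $Y$ of at most $M$ points, $\|\psi\|_{C^\lambda}\le1$, and $\ell_0=2^{-j_0}$ for an integer $j_0\ge0$. There is a set $\Q$ of at most $cM$ cubes, each of size at most $\ell_0$ and with center within $c\ell_0$ of the support of $\psi$, such that
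$$
\left|\int\psi d\mu\right|\le c\ell_0^{-\lambda}\sum_{Q\in\Q}X_Q.
$$
The constants are independent of $\ell_0$.
\end{lemma}

\begin{Proof}
In this proof, we consider only cubes that meet $Y$. For each such cube $P$ of size $2^{-j}$, choose $y_P\in Y_j$ with $|y_P-z_P|\le(\sqrt q+1)\ell_P$, and let $T_P$ be the Taylor polynomial of $\psi$ of degree $m$ at $y_P$. On $Y$, the functions $\theta_P$ with $\ell_P=2^{-j}$ add up to $1$, and $\sum_{\ell_P=2^{-j}}\theta_PT_P\to\psi$ as $j\to\infty$. By telescoping, we have on $Y$
\begin{equation}\label{telescope}
\psi=\sum_{\ell_P=\ell_0}\theta_PT_P+\sum_{\ell_P\le\ell_0}\psi^P,\qquad \psi^P=\theta_P\sum_{\ell_{P'}=\ell_P/2}\theta_{P'}(T_{P'}-T_P).
\end{equation}
The first sum has at most $3^qM$ terms, and $|\int\theta_PT_Pd\mu|\le c\ell_0^{-\lambda}X_P$ for each of them.

If $P'$ meets $P$ and $\ell_{P'}=\ell_P/2$, then Taylor's theorem gives $|\partial^\alpha(T_{P'}-T_P)|\le c\ell_P^{\lambda-|\alpha|}$ on $P$ for $|\alpha|\le m$, and the higher derivatives vanish. Thus $\psi^P=c\ell_P^\lambda\varphi_P$ for some $\varphi\in\B$, and $|\int\psi^Pd\mu|\le cX_P$. If $\psi^P\ne0$ and $\ell_P=2^{-j}$, then $y_P\ne y_{P'}$ for one such $P'$. These two points lie in $Y_{j+1}$, so they are at least $\ell_P/2$ apart. They are also within $c\ell_P$ of $z_P$. By Lemma~\ref{branchlemma}, at most $cM$ of the functions $\psi^P$ are nonzero.

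Let $\Q$ consist of the cubes that give a nonzero term in either sum of the expansion of $\psi$ in \eqref{telescope}. Each such term involves a nonzero Taylor polynomial, whose base point must lie in the support of $\psi$. This gives the assertion about the centers.
\end{Proof}

\begin{lemma}\label{expandlemma}
Let $\rho\in C^\infty(\RR^q)$ satisfy $|\partial^\alpha\rho(v)|\le(1+|v|)^{-K}$ for $|\alpha|\le K$. Then, for every finitely supported $\mu$ and every cube $P$,
$$
\ell_P^\lambda\left|\int\rho_Pd\mu\right|\le c\sum_{P'}w_{N+q+1}(P,P')X_{P'}.
$$
\end{lemma}

\begin{Proof}
Choose $\eta\in C_c^\infty(\RR^q)$ with integral $1$ and vanishing moments of orders $1,\ldots,K-1$, and let $\eta_j(v)=2^{jq}\eta(2^jv)$. Then $\rho=\sum_{j\ge0}\rho^j$ pointwise, where $\rho^0=\rho*\eta$ and $\rho^j=\rho*(\eta_j-\eta_{j-1})$ for $j\ge1$. The function $\eta_j-\eta_{j-1}$ and all its derivatives annihilate polynomials of degree less than $K$. Hence, by Taylor's theorem,
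$$
|\partial^\alpha\rho^j(v)|\le c2^{j(|\alpha|-K)}(1+|v|)^{-K},\qquad |\alpha|\le S,\ j\ge0.
$$
If $\ell_Q=2^{-j}$, it follows that $\theta_Q\rho^j=c\ell_Q^K(1+|z_Q|)^{-K}\varphi_Q$ for some $\varphi\in\B$. The map $v\mapsto z_P+\ell_Pv$ takes cubes to cubes. Therefore, $\rho_P$ is a sum over $P'$ of functions $cw_K(P,P')\varphi_{P'}$, with $\varphi\in\B$ depending on $P'$. It remains to note that $(\ell_P/\ell_{P'})^\lambda w_K(P,P')\le w_{K-\lambda}(P,P')$ and $K-\lambda\ge N+q+1$.
\end{Proof}

Finally, we need a Euclidean counterpart of the operator $\D_\phi$ of \cite{sphrelu}. For $g$ on $\SS^{q-1}\times\RR$ and $\Psi$ on $\RR^q$, let
$$
\T g(v)=\int_{\SS^{q-1}}\int_\RR|\omega\cdot v-b|^\lambda g(\omega,b)\,db\,d\omega,\qquad
\D\Psi(\omega,b)=\frac1{2(2\pi)^qC_\lambda}\int_\RR|\tau|^{\lambda+q}\hat\Psi(\tau\omega)e^{i\tau b}d\tau.
$$

\begin{lemma}\label{ridgelemma}
{\rm (a)} If $\Psi$ is a Schwartz function and $\hat\Psi$ vanishes near $0$, then $\T\D\Psi=\Psi$.\\
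{\rm (b)} Every $\varphi\in\B$ has the form $\T g$, where $\iint(1+|b|)^\lambda|g(\omega,b)|\,db\,d\omega\le c$.
\end{lemma}

\begin{Proof}
In (a), $\D\Psi(\omega,\cdot)$ is a Schwartz function whose Fourier transform vanishes near $0$. By \eqref{ftpower},
$$
\int_\RR|\omega\cdot v-b|^\lambda\D\Psi(\omega,b)\,db=\frac1{2(2\pi)^q}\int_\RR|\tau|^{q-1}\hat\Psi(\tau\omega)e^{i\tau\omega\cdot v}d\tau.
$$
Integration in $\omega$ gives the Fourier inversion formula in polar coordinates.

For (b), we write $\varphi=\Psi+\sum_{j\ge0}\Psi_j$, where
$$
\hat\Psi(\xi)=(1-h(|\xi|))\hat\varphi(\xi),\qquad \hat\Psi_j(\xi)=\left(h(2^j|\xi|)-h(2^{j+1}|\xi|)\right)\hat\varphi(\xi).
$$
The series converges uniformly. Since $|\partial^\alpha\hat\varphi(\xi)|\le c(1+|\xi|)^{-S}$ for $|\alpha|\le K$, integration by parts in $\tau$ yields
$$
|\D\Psi(\omega,b)|\le c(1+|b|)^{-K},\qquad |\D\Psi_j(\omega,b)|\le c2^{-j(\lambda+q+1)}(1+2^{-j}|b|)^{-K}.
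$$
The integrals of these bounds against $(1+|b|)^\lambda$ are at most $c$ and $c2^{-jq}$, respectively. By (a), we may take $g=\D\Psi+\sum_j\D\Psi_j$.
\end{Proof}

\section{Proofs of Theorems~\ref{uppertheo} and \ref{lowertheo}}\label{pfsect}

We fix $\kappa$ and write $\beta=\beta_\kappa$, so that $\kappa\beta=\lambda+(\kappa+1)/2$.

\subsection{The upper bound}

We split vectors of $\RR^q$ as $v=(v',v'')\in\RR^\kappa\times\RR^{q-\kappa}$. In suitable coordinates, the values of a network on $E$ control the integrals, against its coefficient measure, of test functions whose spectrum lies in a cone around $\{\xi''=0\}$. A general test function is not of this kind, but only its values at the centers matter. We multiply it by a function of $v'$ that equals $1$ at the centers and has a support of small measure. The part of the product outside the cone is then small, and the part inside the cone can be estimated (Lemma~\ref{cutlemma}). The cost is large only for cubes containing many well spread centers, and there are few such cubes (Lemma~\ref{countlemma}). The small parts are absorbed in Proposition~\ref{localprop}.

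For a finite set $Y\subset\RR^q$, let $\Omega(Y,\delta)\subset\RR^\kappa$ be the union of the closed balls of radius $\delta$ centered at the points $y'$, $y\in Y$.

\begin{lemma}\label{cutlemma}
Let $0<r,\sigma<1$ and $0<\delta\le1$. Let $Y\subset[-1,1]^q$ be finite, and suppose that $\Omega(Y,\delta)$ has Lebesgue measure at most $\sigma$. For every $\varphi\in\B$, there are smooth functions $g$ and $\rho$ such that $\varphi=\T g+\rho$ on $Y$ and outside $[-1,1]^q$, $g(\omega,b)=0$ when $|\omega''|\ge r$, and
\begin{gather}
|\partial^\alpha\rho(v)|\le c\sigma(1+|v|)^{-K},\qquad |\alpha|\le K,\label{rhoest}\\
|g(\omega,b)|\le c|b|^{-K},\qquad |b|\ge2\sqrt q,\label{tailest}\\
\iint|g(\omega,b)|\,db\,d\omega\le c\delta^{-\kappa\beta}.\label{costest}
\end{gather}
The constants may depend on $r$, but not on $\sigma$, $\delta$, $Y$, or $\varphi$.
\end{lemma}

\begin{Proof}
Let $u$ be the convolution of the indicator function of $\Omega(Y,\delta/2)$ with a standard mollifier of radius $\delta/2$. Then $0\le u\le1$, $u(y')=1$ for $y\in Y$, $u$ is supported on $\Omega(Y,\delta)$, and $|\partial^\alpha u|\le c\delta^{-|\alpha|}$ for $|\alpha|\le S$. The function $U(v)=\varphi(v)u(v')$ agrees with $\varphi$ on $Y$ and outside $[-1,1]^q$. We set
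$$
\chi(\xi)=(1-h(|\xi|))\,h\left(\frac{|\xi''|}{r|\xi|}\right),\qquad \hat\Psi=\chi\hat U,\qquad g=\D\Psi,\qquad \rho=U-\Psi.
$$
The function $\chi$ is smooth and even, and each of its derivatives is bounded. Lemma~\ref{ridgelemma}(a) shows that $U=\T g+\rho$. Clearly, $g(\omega,b)=0$ when $|\omega''|\ge r$.

The support of $U$ has measure at most $c\sigma$, and derivatives with respect to $v''$ do not fall on $u$. Integrating by parts in $v''$, we obtain
$$
|\partial^\alpha\hat U(\xi)|\le c\sigma(1+|\xi''|)^{-S},\qquad|\alpha|\le K.
$$
On the support of $1-\chi$, either $|\xi|\le1$ or $|\xi''|\ge r|\xi|/2$. Therefore, $|\partial^\alpha\hat\rho(\xi)|\le c\sigma(1+|\xi|)^{-S}$ for $|\alpha|\le K$. Since $S=K+q+1$, Fourier inversion gives \eqref{rhoest}.

Let $k$ be the distributional inverse Fourier transform of $|\tau|^{\lambda+q}(1-h(\tau))$. The derivative of order $K$ of the latter function is integrable. So, away from $0$, $k$ is a continuous function with $|k(t)|\le c|t|^{-K}$. For $|b|\ge2\sqrt q$, $g(\omega,b)$ is a constant multiple of
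$$
h(|\omega''|/r)\int U(v)k(b-\omega\cdot v)\,dv.
$$
We have $|U|\le1$, and $|b-\omega\cdot v|\ge|b|/2$ on the support of $U$. This proves \eqref{tailest}.

To prove \eqref{costest}, let $s=\lambda+(q+1)/2$, and note that $s\le S$. Using Plancherel's theorem in $b$ and then polar coordinates, we get
\begin{align*}
\iint\left(1+\frac{|\omega''|}\delta\right)^{2s}|g|^2db\,d\omega
&\le c\int_{\RR^q}\left(|\xi|+\frac{|\xi''|}\delta\right)^{2s}|\hat U(\xi)|^2d\xi\\
&\le c\delta^{-2s}\int_{\RR^q}(1+\delta|\xi'|+|\xi''|)^{2S}|\hat U(\xi)|^2d\xi\le c\delta^{-2s}.
\end{align*}
The last step holds because $|\partial_{v'}^{\alpha'}\partial_{v''}^{\alpha''}U|\le c\delta^{-|\alpha'|}$ for $|\alpha'|+|\alpha''|\le S$. The set $\{\omega\in\SS^{q-1}:|\omega''|\le t\}$ has measure at most $ct^{q-\kappa}$, and $2s>q-\kappa$. Hence,
$$
\int_{\SS^{q-1}}(1+|\omega''|/\delta)^{-2s}d\omega\le c\delta^{q-\kappa}.
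$$
By the Schwarz inequality, the integral of $|g|$ over $|b|\le2\sqrt q$ is at most $c\delta^{(q-\kappa)/2-s}=c\delta^{-\kappa\beta}$. The rest of the integral is at most $c$, by \eqref{tailest}.
\end{Proof}

Given $\sigma\in(0,1)$, a finite set $Y\subset\RR^q$, and a cube $P$, let $Y^P=\ell_P^{-1}((Y\cap P)-z_P)$. Let $\delta_P$ be the largest $\delta\in\{1,1/2,1/4,\ldots\}$ for which $\Omega(Y^P,\delta)$ has measure at most $\sigma$, and put $n_P=\delta_P^{-\kappa}$.

\begin{lemma}\label{countlemma}
If $|Y|\le M$, then, with $n_0$ and $c$ depending on $\sigma$ but not on $Y$,
$$
\sum_{P:\ n_P\ge n_0}n_P^\beta\le c\Lambda_\kappa(M).
$$
\end{lemma}

\begin{Proof}
We will show that
\begin{equation}\label{weaktype}
|\{P:n_P=n\}|\le cM/n,\qquad n\ge n_0.
\end{equation}
In particular, there are no such cubes if $n>cM$. Since each $n_P$ is a power of $2^\kappa$, the sum in the lemma is then at most $cM\sum_{1\le2^{i\kappa}\le cM}2^{i\kappa(\beta-1)}\le c\Lambda_\kappa(M)$.

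Let $n_P=n>1$ and $\delta=n^{-1/\kappa}$. Choose a maximal subset of $Y^P$ whose projections on $\RR^\kappa$ are at mutual distances at least $\delta$, and let $Z_P$ be the corresponding subset of $Y\cap P$. The balls of radius $3\delta$ around these projections cover $\Omega(Y^P,2\delta)$, whose measure exceeds $\sigma$. So $|Z_P|\ge c_1\sigma n$. By comparison of volumes in $\RR^\kappa$, a ball of radius $t\ell_P$ with $t\ge\delta$ contains at most $c_2t^\kappa n$ points of $Z_P$. Here $c_1,c_2$ depend only on $\kappa$, and we keep their values for the rest of this proof. Fix $t\le1/2$ with $c_2t^\kappa\le c_1\sigma/2$, and let $n_0=t^{-\kappa}$. If $n\ge n_0$, then each point of $Z_P$ is at distance at least $t\ell_P$ from at least $c_1\sigma n/2$ points of $Z_P$.

Now let $A_1,A_2$ be independent random subsets of $Y$, each obtained by retaining the points independently with probability $1/n$. With probability at least $1-e^{-c_1\sigma}$, the set $A_1$ contains a point of $Z_P$. Given $A_1$ and such a point, the probability that $A_2$ contains a point of $Z_P$ at distance at least $t\ell_P$ from it is at least $1-e^{-c_1\sigma/2}$. Thus, each cube with $n_P=n$ has probability at least $c$ of being counted in Lemma~\ref{branchlemma} for the set $A_1\cup A_2$, with $A=\sqrt q$. The expected size of this set is at most $2M/n$. Taking expectations in that lemma proves \eqref{weaktype}.
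\end{Proof}

We now introduce local coordinates. Let $E$ be $\kappa$-transversal, $\y\in\SS^q$, and let $W$ be as in Definition~\ref{transdef}. Choose orthonormal coordinates in which $\y=(0,\ldots,0,1)$ and $W=\RR^\kappa\times\{0\}$. Let $G$ be as in \eqref{netdef}, with no center orthogonal to $\y$. We write $\x_k=(\x_k\cdot\y)(v_k,1)$, and set
$$
Y=\{v_1,\ldots,v_M\},\qquad \int\psi d\mu=\sum_{k=1}^Ma_k|\x_k\cdot\y|^\lambda\psi(v_k).
$$
For $\omega\in\SS^{q-1}$ and $b\in\RR$, let
$$
F(\omega,b)=G(\omega,-b)=\int|\omega\cdot v-b|^\lambda d\mu(v).
$$
Since $E$ is a neighborhood of the compact set $W\cap\SS^q$, there is $r=r(\y)\in(0,1)$, independent of $G$, such that
\begin{equation}\label{fbounds}
|F(\omega,b)|\le\begin{cases}2^\lambda\|G\|_E,&\text{if }|\omega''|\le r\text{ and }|b|\le r,\\ (1+|b|)^\lambda\|G\|_\infty,&\text{for all }\omega,b.\end{cases}
\end{equation}

\begin{prop}\label{localprop}
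There is $\sigma\in(0,1)$, independent of $G$, with the following property. For every cube $Q$ with $|z_Q|\le r/4$ and $\ell_Q\le r/(4\sqrt q)$,
\begin{equation}\label{localest}
X_Q\le c\|G\|_E\sum_Pw_{q+1}(Q,P)n_P^\beta+c\ell_Q^{\lambda+q+1}\|G\|_\infty.
\end{equation}
\end{prop}

\begin{Proof}
In this proof, all the constants are independent of $\sigma$. If $(1+|b|)^\lambda g$ is integrable, then for every cube $P$,
\begin{equation}\label{pairing}
\ell_P^\lambda\int(\T g)_Pd\mu=\iint g(\omega,b)F(\omega,\omega\cdot z_P+\ell_Pb)\,db\,d\omega.
\end{equation}
We will estimate
$$
\Sigma=\sum_Pw_N(Q,P)X_P.
$$
This sum is finite by Lemma~\ref{wtlemma}, since $X_P\le|\mu|(\RR^q)$. It involves only cubes with $\ell_P\le\ell_Q$, and $X_Q\le\Sigma$.

First, let $|z_P|>r/2$. Lemma~\ref{ridgelemma}(b), \eqref{pairing}, and \eqref{fbounds} give $X_P\le c(1+|z_P|)^\lambda\|G\|_\infty$. We have $|z_P-z_Q|\ge c(1+|z_P|)$ and $N-q-1\ge\lambda+q+1$. Consequently,
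\begin{equation}\label{farest}
w_N(Q,P)X_P\le c\,w_{q+1}(Q,P)\,\ell_Q^{\lambda+q+1}\|G\|_\infty.
\end{equation}

Next, let $|z_P|\le r/2$ and $\varphi\in\B$. We apply Lemma~\ref{cutlemma} with $Y^P$ and $\delta_P$. Then $\varphi_P=(\T g)_P+\rho_P$ at all points of $Y$, both inside and outside $P$. In the part of the integral in \eqref{pairing} with $|b|\le r/(2\ell_P)$, the first bound in \eqref{fbounds} applies wherever $g\ne0$. By \eqref{costest}, this part is at most $cn_P^\beta\|G\|_E$ in absolute value. In the remaining part, $|b|\ge2\sqrt q$ and $1+|\omega\cdot z_P+\ell_Pb|\le c\ell_P|b|$. By \eqref{tailest}, this part is at most $c\ell_P^{K-1}\|G\|_\infty$ in absolute value. We estimate the contribution of $\rho_P$ by \eqref{rhoest} and Lemma~\ref{expandlemma}. Since $K-1\ge\lambda+q+1$, the supremum over $\varphi$ gives
\begin{equation}\label{nearest}
X_P\le cn_P^\beta\|G\|_E+c\ell_Q^{\lambda+q+1}\|G\|_\infty+c\sigma\sum_{P'}w_{N+q+1}(P,P')X_{P'}.
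\end{equation}

Inserting \eqref{farest} and \eqref{nearest} in the definition of $\Sigma$, and using Lemma~\ref{wtlemma}, we obtain
$$
\Sigma\le c\|G\|_E\sum_Pw_{q+1}(Q,P)n_P^\beta+c\ell_Q^{\lambda+q+1}\|G\|_\infty+c_1\sigma\Sigma.
$$
The choice of $\sigma$ with $c_1\sigma\le1/2$ proves \eqref{localest}.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{uppertheo}.}
For each $\y$, consider the open set of points $\pm(v,1)/|(v,1)|$ with $|v|<r(\y)/8$, in the coordinates attached to $\y$. Finitely many of these sets, corresponding to $\y_1,\ldots,\y_I$, cover $\SS^q$. Let $\zeta_1,\ldots,\zeta_I$ be a smooth, even partition of unity subordinate to them. These choices do not depend on $G$. Both sides of \eqref{remez} are continuous in the centers, so we may assume that no $\x_k$ is orthogonal to any $\y_i$.

Fix $\x\in\SS^q$. Then $G(\x)=\sum_iG_i(\x)$, where $G_i(\x)=\sum_ka_k\zeta_i(\x_k)|\x\cdot\x_k|^\lambda$. In the coordinates attached to $\y_i$,
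$$
G_i(\x)=\int\psi d\mu,\qquad \psi(v)=\zeta_i\left(\frac{(v,1)}{|(v,1)|}\right)|\x\cdot(v,1)|^\lambda.
$$
The function $\psi$ is supported on $|v|\le r/8$, and $\|\psi\|_{C^\lambda}\le c$ uniformly in $\x$. We fix $\sigma$ as in Proposition~\ref{localprop}, and apply Lemma~\ref{whitneylemma} with a parameter $\ell_0$ to be chosen. The constants below are independent of $\ell_0$. If $\ell_0$ is small enough in terms of $r$, then every $Q\in\Q$ satisfies the hypotheses of the proposition. Hence,
$$
|G_i(\x)|\le c\ell_0^{-\lambda}\|G\|_E\sum_{Q\in\Q}\sum_Pw_{q+1}(Q,P)n_P^\beta+c\ell_0^{-\lambda}\|G\|_\infty\sum_{Q\in\Q}\ell_Q^{\lambda+q+1}.
$$
By the first estimate in Lemma~\ref{wtlemma}, the terms of the double sum with $n_P<n_0$ add up to at most $c|\Q|\le cM$. By the second estimate and Lemma~\ref{countlemma}, the other terms add up to at most $c\Lambda_\kappa(M)$. The set $\Q$ has at most $c\ell^{-q}$ cubes of each size $\ell\le\ell_0$, so the last sum is at most $c\ell_0^{\lambda+1}$. Adding over $i$ and taking the supremum over $\x$, we arrive at
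$$
\|G\|_\infty\le c\ell_0^{-\lambda}\Lambda_\kappa(M)\|G\|_E+c_1\ell_0\|G\|_\infty.
$$
We now fix $\ell_0$, independently of $G$, so that also $c_1\ell_0\le1/2$. This proves \eqref{remez}. The last assertion of the theorem is the case $\kappa=1$, in which $\beta=\lambda+1$. \qed

\subsection{The lower bounds}

Both constructions use central differences. For an integer $n>\lambda/2$, let
$$
d_j=(-1)^j\binom{2n}{n+j},\qquad \Delta_n(t)=\sum_{j=-n}^nd_j|t-j|^\lambda.
$$

\begin{lemma}\label{difflemma}
We have $\Delta_n(t)\to0$ as $|t|\to\infty$, and $|\Delta_n(0)|\ge c4^n/\sqrt n$, with $c$ independent of $n$.
\end{lemma}

\begin{Proof}
Since $\Delta_n$ is a difference of order $2n$, it is $O(|t|^{\lambda-2n})$ at infinity. By \eqref{ftpower}, its Fourier transform agrees away from $0$ with the integrable function $C_\lambda(2\sin(\tau/2))^{2n}|\tau|^{-\lambda-1}$. So $\Delta_n$ differs from the inverse transform of this function by a polynomial. This polynomial tends to $0$ at infinity, and hence vanishes. Thus,
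$$
\Delta_n(0)=\frac{4^nC_\lambda}{2\pi}\int_\RR\sin^{2n}(\tau/2)|\tau|^{-\lambda-1}d\tau.
$$
The integrand is nonnegative, and is at least $c$ for $|\tau-\pi|\le n^{-1/2}$.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{lowertheo}.}
Let the closure of $E$ miss a linear subspace $V$ of dimension $q-\kappa$, where we take $\kappa=0$ in part (b). Fix a unit vector $\e\in V$. For $\x\in\SS^q$, let $t=\x\cdot\e$, and let $p$ be the orthogonal projection of $\x$ on $V^\perp$, which we identify with $\RR^{\kappa+1}$. There is $a\in(0,1)$ such that $|p|\ge a$ on $E$. At $\x=\e$, we have $p=0$ and $t=1$.

\medskip
\noindent\textbf{First construction.}
Let $n$ be the least integer exceeding $\lambda/2$, so that $2n+1\le\lambda+3$. Choose unit vectors $\omega_1,\ldots,\omega_L\in\RR^{\kappa+1}$, any $\kappa+1$ of which are linearly independent. For $\epsilon>0$, the network
$$
G_\epsilon(\x)=\epsilon^{-\lambda}\sum_{i=1}^L\sum_{j=-n}^nd_j|\omega_i\cdot p-j\epsilon t|^\lambda
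$$
has $(2n+1)L$ neurons. It equals $|t|^\lambda\sum_i\Delta_n(\omega_i\cdot p/(\epsilon t))$ if $t\ne0$, and $0$ if $t=0$. In particular, $G_\epsilon(\e)=L\Delta_n(0)$. By compactness, there is $a'>0$ such that, whenever $|p|\ge a$, at most $\kappa$ of the numbers $|\omega_i\cdot p|$ are less than $a'$. Lemma~\ref{difflemma} now shows that
$$
\limsup_{\epsilon\to0}\|G_\epsilon\|_E\le\kappa\sup_\RR|\Delta_n|.
$$
With $\kappa=0$ and $L=1$, this proves (b). With $\kappa\ge1$ and $L=\lfloor M/(2n+1)\rfloor$, it proves that $R_M(E)\ge cM$. Here and below, bounded values of $M$ are covered by $R_M(E)\ge1$.

\medskip
\noindent\textbf{Second construction.}
Let $M$ be large, $n=\lceil\beta\log_2M\rceil$, $L=\lfloor M/(2n+1)\rfloor$, and $\epsilon=a/(4n)$. By Proposition~\ref{constprop} and homogeneity, there is a network $Z$ on $\RR^{\kappa+1}$ with $L$ neurons such that
$$
\left|Z(p)-|p|^\lambda\right|\le\eta|p|^\lambda\quad\text{for all }p,\qquad \eta=cL^{-\beta}\sqrt{\log L}\le1/2.
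$$
Fix a unit vector $\omega\in\RR^{\kappa+1}$, and define $G\in\N_M$ by
$$
G(\x)=\sum_{j=-n}^nd_jZ(p-j\epsilon t\omega).
$$
Since $Z$ is even and homogeneous, $G(\e)=\epsilon^\lambda Z(\omega)\Delta_n(0)$. Hence, $\|G\|_\infty\ge c4^nn^{-\lambda-1/2}$.

Let $\x\in E$. Replacing $Z$ by $|\cdot|^\lambda$ changes $G(\x)$ by at most $2^\lambda4^n\eta$, and turns it into $\sum_jd_jf(j\epsilon)$, where
$$
f(z)=\left(|p|^2-2zt\,p\cdot\omega+z^2t^2\right)^{\lambda/2}.
$$
The zeros of the polynomial in parentheses, if any, have modulus $|p|/|t|\ge a$. So $f$ is analytic, and bounded by $2^\lambda$, on the disc $|z|<a$. Since $n\epsilon=a/4$, Cauchy's estimate on discs of radius $a/2$ gives
$$
\left|\sum_jd_jf(j\epsilon)\right|\le\epsilon^{2n}\max_{[-n\epsilon,n\epsilon]}|f^{(2n)}|\le2^\lambda(2n)!\,(2\epsilon/a)^{2n}=2^\lambda\frac{(2n)!}{(2n)^{2n}}\le2^\lambda.
$$
As $4^{-n}\le M^{-\beta}\le c\eta$, it follows that $\|G\|_E\le c4^n\eta$. Therefore,
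$$
R_M(E)\ge cn^{-\lambda-1/2}\eta^{-1}\ge cM^\beta(\log M)^{-\beta-\lambda-1}.
$$
This completes the proof of (a). \qed

\appendix
\section{Appendix: Approximation of the constant function}

The following proposition goes back to \cite{bl} for $\lambda=1$, and is contained in \cite{dimind} for odd integers $\lambda$. We give a proof by the same method that covers every $\lambda$ without a loss in the exponent.

\begin{prop}\label{constprop}
Let $\kappa\ge1$. For all large $L$, there is a network $Z$ on $\SS^\kappa$, with activation function $|t|^\lambda$ and at most $L$ neurons, such that
$$
\max_{p\in\SS^\kappa}|Z(p)-1|\le cL^{-\beta_\kappa}\sqrt{\log L}.
$$
\end{prop}

\begin{Proof}
Let $\delta>0$ be small and $\beta=\beta_\kappa$. The Voronoi cells of a maximal $\delta/2$-separated set give a partition of $\SS^\kappa$ into at most $c\delta^{-\kappa}$ sets $A$, each of diameter at most $\delta$ and surface measure $\sim\delta^\kappa$. The surface integral $I=\int|p\cdot y|^\lambda dy$ is a positive constant independent of $p\in\SS^\kappa$. A sufficiently fine Riemann sum gives a finitely supported positive measure $\nu$, assigning to each $A$ its surface measure, such that $|\int|p\cdot y|^\lambda d\nu(y)-I|\le\delta^{\kappa\beta}$ for all $p$.

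Let $J=\lceil\lambda\rceil$. For each $A$, consider the nonnegative measures on the support of $\nu|_A$ that have the same moments of degree at most $J$ as $\nu|_A$. They form a compact polytope, each vertex of which has at most $c$ atoms. Since $\nu|_A$ is a convex combination of the vertices, we may choose a random vertex $\nu_A$ with expectation $\nu|_A$. We make these choices independently.

Fix $p$, and let $\xi_A=\int|p\cdot y|^\lambda d(\nu_A-\nu|_A)(y)$ and $D_A=\inf_{y\in A}|p\cdot y|$. The variables $\xi_A$ are independent and have mean $0$. We claim that
$$
|\xi_A|\le B_A:=c\delta^{\kappa+\lambda}(1+D_A/\delta)^{-1}.
$$
If $D_A\le\delta$, this holds because the integrand is at most $(2\delta)^\lambda$. Otherwise, we may subtract a Taylor polynomial of degree $J$ of $|t|^\lambda$, evaluated at $t=p\cdot y$, without changing $\xi_A$. The remainder is at most $c\delta^{J+1}D_A^{\lambda-J-1}\le c\delta^{\lambda+1}/D_A$, which proves the claim.

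For $i\ge1$, at most $ci\delta^{1-\kappa}$ cells have $D_A\le i\delta$. Hence, $\sum_AB_A^2\le c\delta^{2\lambda+\kappa+1}=c\delta^{2\kappa\beta}$. Hoeffding's inequality gives
$$
\mathsf{Prob}\left(\Big|\sum_A\xi_A\Big|>T\delta^{\kappa\beta}\right)\le2\exp(-cT^2),\qquad T>0.
$$
As a function of $p$, the sum satisfies a H\"older condition with exponent $\min(1,\lambda)$ and constant $c$. So, up to an error $\delta^{\kappa\beta}$, it suffices to bound it on a fixed set of at most $c\delta^{-c_1}$ points. With $T$ a large multiple of $\sqrt{\log(1/\delta)}$, the union bound yields a realization for which
$$
Z(p)=I^{-1}\sum_A\int|p\cdot y|^\lambda d\nu_A(y)
$$
satisfies $|Z-1|\le c\delta^{\kappa\beta}\sqrt{\log(1/\delta)}$ on $\SS^\kappa$. This network has at most $c\delta^{-\kappa}$ neurons, and we take $\delta$ to be a suitable multiple of $L^{-1/\kappa}$.
\end{Proof}

\end{document}
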